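# Effective Connectivity Does Not Determine Mean Covariances in Random Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise covariances in spiking networks are commonly predicted from the effective connectivity and the single-neuron autocovariances. With this approach, Layer, Helias, and Dahmen found that synaptic heterogeneity sets the variance of covariances but leaves their mean unchanged. Here we determine how far any such prediction can reach. We study discrete-time networks of $N$ identical neurons with independent Gaussian weights whose mean and variance are of order $1/N$. The neurons have fading memory and turn white input into Bernoulli spike trains, so the white-noise and renewal approximations are exact at the working point. For stable networks, with $N\to\infty$ taken before the limit of long bins, we prove that the predicted variance is exact, whereas the mean acquires a leading-order correction. Two quadratic inequalities characterize the attainable corrections, up to boundary cases. In particular, for every firing rate, every spectral radius between zero and one, and every subcritical mean feedback, all mean covariances above the linear prediction occur with one and the same effective connectivity. No theory that uses only effective connectivity and single-neuron spike statistics can therefore predict the mean covariance throughout this class.

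## I. Introduction

Spike-count covariances between cortical neurons are small on average and widely distributed across pairs [1, 2]. Their mean determines how strongly the population activity fluctuates, and their variance determines the dimensionality of the activity. Population-level theories explain the small mean by inhibitory feedback [3–5]. Linear-response theory resolves individual pairs by means of an effective connectivity $W$ [6].

Layer, Helias, and Dahmen [7] connected these descriptions by averaging the linear-response covariances over $W$. Consider one population in which the entries of $W$ have mean $\lambda/N$ and variance $r^2/N$, and in which each neuron has autocovariance $a$. Their results for the mean and variance of cross-covariances then read

$$
N\overline{C}=a\left[\frac1{(1-\lambda)^2}-1\right],\qquad 
N\overline{\delta C^2}=a^2\left[\frac1{(1-r^2)^2}-1\right].\tag{1}
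$$

Since the spectral radius $r$ is absent from the first expression, they concluded that heterogeneity may be ignored when computing mean covariances. In their spiking simulations, the means deviate from the theory at large $r$, which they attribute mainly to the linearization.

More recent work supports the linearization. Clark, Abbott, and Litwin-Kumar computed the second moment of covariances in nonlinear rate networks [8]. Shen and Hu proposed that the whole covariance matrix equals that of a linear network [9]. Clark derived this equivalence with a cavity method [10], and Wakhloo and Mizera obtained a formula of the same kind for spiking networks [11]. The error found in Ref. [10], however, is of order $1/N$ per pair. This is small compared with a typical covariance but as large as the mean covariance, so the first prediction in Eq. (1) is left undecided.

In this study, we show that this prediction fails at leading order, and we determine by how much it can fail. We work in a setting that favors the linear theory: discrete-time, fading-memory neurons whose spike trains are exactly white at the working point. For stable networks with Gaussian weights, and with $N\to\infty$ before the bin size, we find

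$$
N\overline C\to a\left[\frac{1+\zeta}{(1-\tilde\lambda)^2}-1\right].
$$

The excess noise $\zeta$ and the renormalized feedback $\tilde\lambda$ have a common origin. The population-averaged autocorrelation of the spike trains fluctuates by an amount of order $N^{-1/2}$, just as the population rate does. Heterogeneous synapses pass this fluctuation on to all neurons, and a neuron whose rate depends on the color of its input experiences it as common drive. Our main result is the set of all corrections that this mechanism can produce. We prove bounds valid for every neuron in the class and construct a neuron for every point strictly inside them.

Several ingredients have precedents. Self-consistent spike-train autocorrelations are studied in Ref. [12], fluctuations of the autocorrelation in rate networks in Ref. [13], and perturbative nonlinear corrections to spike correlations in Ref. [14]. Greven, Ranft, and Schwalger showed that random connectivity alters population fluctuations [15]. Their annealed approximation retains the variance of the recurrent input but drops the temporal correlations due to quenched connectivity, which drive the present effect. In feedforward networks, the quadratic part of a nonlinearity is known to create outlier eigenvalues [16]. To our knowledge, neither sharp bounds on the mean covariance nor its indeterminacy at fixed $W$ have been obtained before.

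Section II introduces the model and its linear-response description. Section III derives the covariance statistics and their range, and Sec. IV discusses consequences and limitations. The longer proofs are in the Appendix.

## II. Background: Linear-response theory of random spiking networks

*Neuron model.* Time is discrete. A neuron receives inputs $h_t\in\mathbb R$ and emits spikes $s_t\in\{0,1\}$. We specify it by its behavior under white noise, that is, by a stationary process $(h_t,s_t)_{t\in\mathbb Z}$ with the following properties.

1. The $h_t$ are independent standard Gaussians.
2. The $s_t$ are independent Bernoulli variables with mean $\nu\in(0,1)$.
3. For each $t$, the inputs $h_{\ge t}$ are independent of $(h_{<t},s_{\le t})$.

We write $\langle\cdot\rangle_0$ for averages over this process and set

$$
a=\nu(1-\nu),\qquad x_t=\frac{s_t-\nu}{\sqrt a},\qquad \kappa=\frac{1-2\nu}{\sqrt a},
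$$

so that $x_t^2=1+\kappa x_t$. The first- and second-order statistics of input and output are collected in

$$
\begin{aligned}
u(t)&=\Big(h_t,\ \tfrac{h_t^2-1}{\sqrt2}\,;\ h_th_{t-1},\ h_th_{t-2},\dots\Big),\\
v(t)&=\big(x_t\,;\ x_tx_{t-1},\ x_tx_{t-2},\dots\big).
\end{aligned}
$$

The matrices $R_k=\langle v(t)\,u(t-k)^{\mathrm T}\rangle_0$ act from $\mathbb R^2\oplus\ell^2$ to $\mathbb R\oplus\ell^2$. By property 3, they vanish for $k\le0$. Our last assumption is fading memory:

4. $\sum_k\|R_k\|<\infty$.

A *Bernoulli neuron* is any process with properties 1–4. It may be arbitrarily nonlinear and may have hidden internal states.

By property 3, the law of $(s_1,\dots,s_T)$ given $(h_1,\dots,h_T)$ has the causal form

$$
\pi(s|h)=\prod_{t=1}^T\pi_t(s_t\,|\,s_1,\dots,s_{t-1},h_1,\dots,h_{t-1}).
$$

These kernels define the response to any input that has a density.

*Working point.* The network consists of $N$ such neurons, each with its own intrinsic randomness. For $t\geq 1$ their inputs are

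$$
h_i(t)=\sum_jJ_{ij}x_j(t)+\sqrt{1-\rho}\,\xi_i(t),\qquad J_{ij}\sim\mathcal N\Big(\frac\mu N,\frac\rho N\Big).\tag2
$$

The weights are independent and quenched, and the $\xi_i(t)$ are independent standard Gaussians. The parameters $\mu\in\mathbb R$ and $\rho\in(0,1)$ do not depend on $N$. Subtracting $\nu$ in $x_j$ amounts to a constant bias that gives all neurons the same working point, as the fixed indegree approximately does in Ref. [7]. At this working point the input is unit white noise, and $\rho$ is the recurrent share of its variance.

*Linearization.* We decompose $R(z)=\sum_kR_kz^k$ according to the semicolons above:

$$
R(z)=\begin{pmatrix}\alpha(z)^{\mathrm T}&c(z)^{\mathrm T}\\ B(z)&G(z)\end{pmatrix}.\tag3
$$

An omitted argument means $z=1$. Differentiating the Gaussian input density gives the meaning of the first row. The static responses of $\langle x_t\rangle$ to the input mean and variance are $\alpha_1$ and $\alpha_2/\sqrt2$, and $c_\ell$ is the response to the input autocorrelation at lag $\ell$.

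Following Ref. [7], the effective connectivity is $W_{ij}=\partial\nu_i/\partial\nu_j$, evaluated with white input. Raising the mean of $x_j$ by $\delta$ raises its variance by $\kappa\delta$ to first order, so

$$
W_{ij}=\alpha_1J_{ij}+\frac{\kappa\alpha_2}{\sqrt2}J_{ij}^2 .\tag4
$$

The parameters in Eq. (1) are therefore

$$
\lambda=m\cdot\alpha,\qquad r^2=\rho\,\alpha_1^2,\qquad m:=\big(\mu,\ \rho\kappa/\sqrt2\big).
$$

The components of $u(t)$, taken over all $t$, are orthonormal, and so are those of $v(t)$. By Bessel's inequality, convolution with $R_k$ is a contraction. Hence

$$
\|R(z)\|\le1\qquad(|z|\le1),\tag5
$$

first on the unit circle and then, by the maximum principle, inside it. This is a matrix form of the fluctuation–response inequality [17]. In particular, $r^2\le\rho<1$.

*Spike-count covariances.* Let $n_i=\sum_{t=1}^Ts_i(t)$ and

$$
C_{ij}=\frac1T\big(\langle n_in_j\rangle-\langle n_i\rangle\langle n_j\rangle\big),
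$$

where $\langle\cdot\rangle$ averages over trials at fixed $J$. We denote by $\overline C$ and $\overline{\delta C^2}$ the empirical mean and variance of $C_{ij}$ over the pairs $i\ne j$.

## III. Statistical description of covariances

### A. Disorder average

*Replica method.* Like Ref. [7], we use replicas and Gaussian fluctuations around a saddle point, but we apply them directly to the spiking dynamics. The first step is the exact disorder average of Refs. [18, 19].

Consider $n$ independent trials with the same $J$. Each neuron produces a pattern $x=(x_\beta)$ from a finite set, where $\beta=(b,t)$ labels replica and time. Let $\vartheta=N^{-1}\sum_i\delta_{x_i}$ be the empirical distribution of the patterns, and write $\vartheta(f)$ for the corresponding average of a function $f$.

At fixed $J$, the joint density of spikes and inputs is the product of the kernels $\pi$ and the Gaussian densities given by Eq. (2). For fixed patterns, row $i$ of $J$ appears only in the density of $h_i$. Averaging over the rows and integrating over the inputs gives

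$$
\Pr(x_1,\dots,x_N)=\prod_iP_\vartheta(x_i),\tag6
$$

where

$$
P_\vartheta(x)=\int\prod_{b=1}^n\pi(x^b|h^b)\;\mathcal N\Big(\mathrm dh;\ \mu\,\vartheta(x),\ (1-\rho)\mathbf 1+\rho\,\vartheta(xx^{\mathrm T})\Big).
$$

Here $\vartheta(x)$ and $\vartheta(xx^{\mathrm T})$ are the first and second moments of $\vartheta$. The distribution $\vartheta^*$ of independent Bernoulli spikes satisfies $P_{\vartheta^*}=\vartheta^*$.

*Fluctuations around the saddle point.* Let $Y_N=\sqrt N(\vartheta-\vartheta^*)$. Appendix A proves the following.

**Lemma 1.** *For a network of Bernoulli neurons and fixed $n$ and $T$, $Y_N$ converges in distribution, with all moments, to a centered Gaussian $Y$ that satisfies*

$$
Y(f)=\eta(f)+\Big\langle f\Big[\mu\sum_\beta Y(x_\beta)h_\beta+\frac\rho2\sum_{\beta,\beta'}Y(x_\beta x_{\beta'})(h_\beta h_{\beta'}-\delta_{\beta\beta'})\Big]\Big\rangle_0 .\tag7
$$

*The replicas are independent under $\langle\cdot\rangle_0$, and $\eta$ is a centered Gaussian with covariance $\langle ff'\rangle_0-\langle f\rangle_0\langle f'\rangle_0$. If $f$ is odd under the exchange of two replicas, then the trial average $\langle Y_N(f)^2\rangle$ converges in probability over $J$ to $\mathbb E\,Y(f)^2$.*

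To extract the covariances, put $X^b=T^{-1/2}\sum_tx^b_t$ and

$$
f_1=\frac{X^1-X^2}{\sqrt2},\qquad f_2=\frac{(X^1-X^2)(X^3-X^4)}2 .
$$

Independence of the trials gives $\langle f_k(x_i)f_k(x_j)\rangle=(C_{ij}/a)^k$ for $k=1,2$. Thus $\langle Y_N(f_k)^2\rangle=N^{-1}\sum_{i,j}(C_{ij}/a)^k$. The diagonal terms contribute $\langle\vartheta(f_k^2)\rangle\to\vartheta^*(f_k^2)=1$. As $N\to\infty$ we obtain, in probability,

$$
N\overline C\to a\big[\mathbb E\,Y(f_1)^2-1\big],\qquad N\overline{\delta C^2}\to a^2\big[\mathbb E\,Y(f_2)^2-1\big].\tag8
$$

### B. Variance of cross-covariances

Apply Eq. (7) to the orthonormal functions $f_{tt'}=\frac12(x^1_t-x^2_t)(x^3_{t'}-x^4_{t'})$. Only terms with one input from replicas 1, 2 and one from replicas 3, 4 survive. With $\chi_{tt'}=\langle x_th_{t'}\rangle_0$, the matrix $Z_{tt'}=Y(f_{tt'})$ obeys

$$
Z=\rho\,\chi Z\chi^{\mathrm T}+\eta ,
$$

where $\eta$ has independent standard entries. For $e=T^{-1/2}(1,\dots,1)^{\mathrm T}$ we have $Y(f_2)=e^{\mathrm T}Ze$, and iteration yields

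$$
\mathbb E\,Y(f_2)^2=\sum_{k,l\ge0}\rho^{k+l}\big(e^{\mathrm T}\chi^k(\chi^{\mathrm T})^le\big)^2 .
$$

We have $\|\chi\|\le1$, and fading memory gives $|\chi^{\mathrm T}e-\alpha_1e|\to0$ as $T\to\infty$. By dominated convergence, the sum tends to $(1-r^2)^{-2}$. This is the prediction of Eq. (1), as expected from Refs. [8–11].

### C. Mean of cross-covariances

*Coupling of rate and autocorrelation.* For the mean, Eq. (7) does not close on the population rate. Let

$$
y(t)=Y\big([v^1(t)-v^2(t)]/\sqrt2\big),
$$

keeping only the components whose times lie in $\{1,\dots,T\}$. For a function of a single replica, the terms in Eq. (7) that involve other replicas vanish. Using $x_t^2=1+\kappa x_t$, we find

$$
y(t)=\sum_{k\ge1}R_k\Lambda\,y(t-k)+\eta(t),\qquad \Lambda=\begin{pmatrix}m&0\\0&\rho\mathbf 1\end{pmatrix}.\tag9
$$

Here $m$ is a column vector, omitted components are set to zero, and the components of $\eta$ are independent standard Gaussians. Linear-response theory keeps only the first component of this system.

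We call the network *stable* if $\mathbf 1-R(z)\Lambda$ is invertible for all $|z|\le1$. This is the usual linear stability criterion for Eq. (9). Since $\|\rho G(z)\|<1$, it is equivalent to $\tilde\lambda(z)\ne1$ on the closed disc, where

$$
\tilde\lambda(z)=\big[\alpha(z)^{\mathrm T}+\rho\,c(z)^{\mathrm T}(\mathbf 1-\rho G(z))^{-1}B(z)\big]m .\tag{10}
$$

*Long bins.* Define

$$
p=\rho(\mathbf 1-\rho G^{\mathrm T})^{-1}c,\qquad \zeta=|p|^2,\qquad \tilde\alpha=\alpha+B^{\mathrm T}p .\tag{11}
$$

Then $\tilde\lambda=m\cdot\tilde\alpha$. The vector $\tilde\alpha$ is the gain of the neuron after the autocorrelations have adjusted self-consistently. The definitions are equivalent to the single identity

$$
R^{\mathrm T}\binom1p=\binom{\tilde\alpha}{p/\rho}.\tag{12}
$$

Consequently, $w=(1,p)/(1-\tilde\lambda)$ solves $(\mathbf 1-R\Lambda)^{\mathrm T}w=(1,0)$. Appendix B shows that $\mathbb E\,Y(f_1)^2\to|w|^2$ in a stable network. Together with Eq. (8) and Sec. III B, this proves our first result.

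**Theorem 1.** *Consider a stable network (2) of Bernoulli neurons. As first $N\to\infty$, in probability over $J$, and then $T\to\infty$,*

$$
N\overline{\delta C^2}\to a^2\left[\frac1{(1-r^2)^2}-1\right],\qquad 
N\overline C\to a(F-1),\qquad F=\frac{1+\zeta}{(1-\tilde\lambda)^2}.\tag{13}
$$

If $c=0$, so that the rate is insensitive to the color of the input, Eq. (1) is recovered. Otherwise $\zeta\ge\rho^2|c|^2/(1+\rho)^2>0$.

### D. Range of mean covariances

Linear-response theory knows the gain $\alpha$. The next theorem states what this knowledge implies about $\tilde\alpha$ and $\zeta$. The symbol $\preceq$ denotes the positive-semidefinite order.

**Theorem 2.** *Fix $\nu,\rho\in(0,1)$ and $\mu\in\mathbb R$.*

*(a) Every Bernoulli neuron satisfies*

$$
(\tilde\alpha-\alpha)(\tilde\alpha-\alpha)^{\mathrm T}\preceq\zeta\,(\mathbf 1-\alpha\alpha^{\mathrm T}),\qquad 
\zeta\le\frac{\rho^2}{1-\rho^2}\big(1-|\tilde\alpha|^2\big).\tag{14}
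$$

*If the network is stable, then also $m\cdot\tilde\alpha<1$.*

*(b) Suppose that $(\alpha,\tilde\alpha,\zeta)$ satisfies both inequalities (14) strictly, the first in the positive-definite sense, and that $m\cdot\alpha<1$ and $m\cdot\tilde\alpha<1$. Then there is a Bernoulli neuron of rate $\nu$ with exactly these parameters whose network is stable.*

*Proof of (a).* By Eq. (5), the first two columns of $R$ obey $\alpha\alpha^{\mathrm T}+B^{\mathrm T}B\preceq\mathbf 1$. Since $pp^{\mathrm T}\preceq\zeta\mathbf 1$,

$$
B^{\mathrm T}pp^{\mathrm T}B\preceq\zeta B^{\mathrm T}B\preceq\zeta(\mathbf 1-\alpha\alpha^{\mathrm T}),
$$

which is the first inequality. Taking norms in Eq. (12) gives $|\tilde\alpha|^2+\zeta/\rho^2\le1+\zeta$, which is the second. Finally, $\tilde\lambda(z)$ is real and continuous on $[0,1]$ and vanishes at $0$. In a stable network it never equals $1$, so $\tilde\lambda<1$. ∎

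Part (b) is proved in Appendix C. The neurons constructed there measure the mean, variance, and lag-one autocorrelation of their input over a long block. They encode prescribed combinations of these measurements in the spike count and the number of adjacent spike pairs of the next block, while the spikes remain exactly independent.

For fixed $\alpha$ with $|\alpha|<1$ and $\lambda<1$, the conditions on $(\tilde\alpha,\zeta)$ are convex. They hold strictly at $\tilde\alpha=\alpha$ with small $\zeta>0$. Theorem 2 thus determines the attainable set up to its boundary. Allowing $\rho$ to vary at fixed effective connectivity gives the following consequence.

**Corollary.** *Fix $\nu,r\in(0,1)$ and $\lambda<1$. Consider the stable networks (2) of Bernoulli neurons of rate $\nu$ whose effective weights $W_{ij}$ are independent $\mathcal N(\lambda/N,r^2/N)$ variables.*

*(a) Every $F>(1-\lambda)^{-2}$ occurs among these networks, even with $\tilde\alpha=\alpha$.*

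*(b) If $\nu=1/2$, all of them satisfy*

$$
F\ge F_{\min}:=\frac1{1-2\lambda+\lambda^2/r^2}.
$$

*If also $|\lambda|<r$, then every $F>F_{\min}$ occurs.*

*Proof.* For $\rho>r^2$, the choice $\alpha=(r/\sqrt\rho,0)$ and $\mu=\lambda\sqrt\rho/r$ gives the required law of $W$ by Eq. (4).

For (a), take $\tilde\alpha=\alpha$ and $\zeta=F(1-\lambda)^2-1>0$. The only condition left in Theorem 2(b) is

$$
\zeta<\frac{\rho(\rho-r^2)}{1-\rho^2},
$$

which holds for $\rho$ close to $1$.

For (b), we have $\kappa=0$, so every network under consideration has $|m|^2=\rho\lambda^2/r^2$. The first inequality in Eq. (14) gives $|\tilde\lambda-\lambda|^2\le\zeta(|m|^2-\lambda^2)$. By the Cauchy–Schwarz inequality,

$$
(1-\tilde\lambda)^2\le(1+\zeta)\big[(1-\lambda)^2+|m|^2-\lambda^2\big]\le(1+\zeta)/F_{\min}.
$$

For attainment, take $\alpha$ and $\mu$ as above, and put

$$
\tilde\alpha=\Big(\frac{r-\lambda/r}{1-\lambda},\,0\Big),\qquad \zeta=F(1-\mu\tilde\alpha_1)^2-1 .
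$$

The assumption $|\lambda|<r$ gives $|\tilde\alpha|<1$. At $\rho=1$ one has $1-\mu\tilde\alpha_1=1/[F_{\min}(1-\lambda)]>0$, and $(\tilde\alpha_1-\alpha_1)^2=\zeta(1-\alpha_1^2)$ holds exactly when $F=F_{\min}$. For $F>F_{\min}$ and $\rho$ close to $1$, all conditions of Theorem 2(b) therefore hold. ∎

The networks in part (a) can be built on the same matrix $W$. In the limit of Theorem 1, they share the distribution of single-neuron spike trains and the variance of covariances. Their mean covariances nevertheless fill a half-line. Even for strongly negative $\lambda$, where Eq. (1) predicts $N\overline C\approx-a$, the limit of $N\overline C$ can be any positive number.

### E. Comparison with linear response in a solvable example

The effect does not require long memory. Let $\sigma_t=\operatorname{sign}h_t$, and let spikes be conditionally independent given the input, with

$$
\Pr(s_t=1\,|\,h)=\nu+\sqrt a\,\sigma_{t-1}(g_1+g_2\sigma_{t-2}),
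$$

where $\sqrt a(|g_1|+|g_2|)\le\min(\nu,1-\nu)$. The earlier input modulates the gain for the later one. Since $\sigma_{t-1}$ is centered and independent of $(h_{<t-1},s_{<t})$, the spikes are independent under white input.

Multiplying conditional means gives

$$
\langle x_tx_{t-\ell}\,|\,h\rangle_0=g_1^2\sigma_{t-1}\sigma_{t-1-\ell}+\delta_{\ell1}\big(g_1g_2\sigma_{t-1}+g_2^2\sigma_{t-1}\sigma_{t-3}\big)+\dots
$$

The omitted terms contain at least three distinct signs and are orthogonal to every component of $u$. Only $R_1$ is nonzero, so this is a Bernoulli neuron. With $\langle\sigma_th_t\rangle_0=\sqrt{2/\pi}$ and the unit vector $e_\ell$ at lag $\ell$,

$$
\alpha=\big(\sqrt{2/\pi}\,g_1,0\big),\quad c=\tfrac2\pi g_2e_1,\quad B=g_2e_1\alpha^{\mathrm T},\quad G=\alpha_1^2\mathbf 1+\tfrac2\pi g_2^2e_1e_2^{\mathrm T}.
$$

The second column of $R$ vanishes, so $\|R(z)\Lambda\|\le\max(|\mu|,\rho)$, and the network is stable for $|\mu|<1$. Equation (11) gives $p=p_1e_1+g_2p_1^2e_2$, and hence

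$$
F=\frac{1+p_1^2+g_2^2p_1^4}{\big[1-\lambda(1+g_2p_1)\big]^2},\qquad p_1=\frac{2\rho g_2}{\pi(1-r^2)}.\tag{15}
$$

The parameter $g_2$ does not enter the linear response at any frequency. Yet through $p_1^2$ it brings the factor $(1-r^2)^{-2}$, which governs the variance of covariances, into their mean. For $\nu=g_1=g_2=1/2$, $\rho=0.9$, and $\mu=-0.1$, Eq. (1) predicts $N\overline C\approx-0.075\,a$. The exact limit is approximately $+0.018\,a$.

## IV. Discussion

The two predictions of Layer, Helias, and Dahmen [7] have different status in the networks studied here. The variance of covariances depends only on the spectral radius and the autocovariance, as they found. The mean also depends on second-order response properties that the effective connectivity does not contain. This does not contradict their calculation for the linear rate model. It limits the transfer of that calculation to spiking networks, and by the Corollary no refined formula with the same inputs can remove the limitation.

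Theorem 2 identifies the parameter that controls the error. The excess noise satisfies $1+\zeta\le(1-\rho^2)^{-1}$, and choosing $\alpha=\tilde\alpha$ close to zero shows that this bound is sharp. Moreover, $|\tilde\alpha-\alpha|^2\le\zeta$. Both corrections thus vanish uniformly over Bernoulli neurons when external noise dominates the input. Neither a large network nor a small spectral radius gives such a guarantee.

There is also a consequence for inference. Reference [7] recovers the spectral radius from the variance of covariances and raises the possibility of recovering the mean connectivity from their mean. Within our class, the first inference is asymptotically exact. The second is impossible without further knowledge of the neurons, because an observed value $F$ is compatible with every $\lambda<1-F^{-1/2}$.

Our results concern one population with Gaussian weights, in discrete time, with $N\to\infty$ before $T\to\infty$. The mean feedback may be arbitrarily inhibitory but is held fixed, so the tightly balanced limit of Ref. [4] is not covered. The neurons of Theorem 2(b) are mathematical constructions with long memories and hidden variables drawn anew on each trial.

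The integrate-and-fire neurons of Ref. [7] are not Bernoulli neurons. The parameters listed there imply that the external input variance falls from about $670\,\mathrm{mV}^2$ at $r=0.1$ to about $70\,\mathrm{mV}^2$ at $r=0.9$, at fixed total variance. The reported deviations of the mean therefore occur where the recurrent share of the input variance is large, reaching about $0.9$. How much of them the present mechanism explains remains open.

## Appendix

### A. Fluctuations around the saddle point

We prove Lemma 1. The input covariance in $P_\vartheta$ is at least $(1-\rho)\mathbf 1$. Hence $P_\vartheta(x)$ is smooth in $\vartheta$ on a neighborhood of the probability simplex. It is also strictly positive, because $P_{\vartheta^*}(x)>0$ and nondegenerate Gaussian measures have the same null sets.

Let $\vartheta_t$ be the marginal of $\vartheta$ on times up to $t$. By causality, the marginal of $P_\vartheta$ on these times depends only on $\vartheta_{t-1}$. Therefore

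$$
P_\vartheta(x)=\prod_tq_t(x_t\,|\,x_{<t};\vartheta_{t-1})
$$

with smooth probability kernels $q_t$. Equation (6) then says that, given all past spikes, the neurons draw their next spikes independently from $q_t$. It follows that

$$
\vartheta_t=\vartheta_{t-1}\otimes q_t(\vartheta_{t-1})+N^{-1/2}\varepsilon_t^N .\tag{A1}
$$

Conditionally on the past, $\varepsilon^N_t$ is $N^{-1/2}$ times a sum of $N$ independent, centered, bounded vectors. Its conditional covariance is a continuous function of $\vartheta_{t-1}$.

By Hoeffding's inequality, all moments of $\varepsilon_t^N$ are bounded uniformly in $N$. The deterministic map in Eq. (A1) is Lipschitz and sends $\vartheta^*_{t-1}$ to $\vartheta_t^*$. By induction on $t$, all moments of $Y_N$ are bounded as well.

In particular, the conditional covariances converge to deterministic limits. By Lindeberg's theorem, the conditional characteristic functions converge in probability to Gaussian ones. The $\varepsilon_t^N$ thus converge jointly to independent Gaussians $\varepsilon_t$. Taylor expansion of Eq. (A1) shows that $Y_N$ converges to the solution of

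$$
Y_t=Y_{t-1}\otimes q_t^*+\vartheta^*_{t-1}\otimes q_t'[Y_{t-1}]+\varepsilon_t ,
$$

where $q_t^*$ and $q_t'$ are the kernel and its derivative at the saddle point. Iterating gives

$$
Y=\sum_t\big(\vartheta^*_{t-1}\otimes q_t'[Y_{t-1}]+\varepsilon_t\big)\otimes q^*_{t+1}\otimes\dots\otimes q_T^* .
$$

By the product rule, the terms containing $q'_t$ sum to the derivative of $P_\vartheta$ at $\vartheta^*$ in the direction $Y$. Differentiating the Gaussian density in $P_\vartheta$ turns this into the second term of Eq. (7).

The terms containing $\varepsilon_t$ are what the same argument gives when the kernels are frozen at $q_t^*$. In that case the patterns are independent samples from $\vartheta^*$. These terms therefore sum to a Gaussian $\eta$ with the stated covariance. The uniform moment bounds give convergence of all moments.

For the last assertion, use $2n$ replicas and let $\hat f$ be the copy of $f$ on the additional ones. Then

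$$
\mathbb E\big[\langle Y_N(f)^2\rangle^2\big]=\mathbb E\big[Y_N(f)^2Y_N(\hat f)^2\big]\to\mathbb E\big[Y(f)^2Y(\hat f)^2\big].
$$

The replica exchange preserves the law, reverses the sign of $Y(f)$, and leaves $Y(\hat f)$ unchanged. These jointly Gaussian variables are thus uncorrelated and hence independent. The limit equals $[\mathbb E\,Y(f)^2]^2$, so the variance of $\langle Y_N(f)^2\rangle$ over $J$ tends to zero. ∎

### B. Limit of long bins

Write Eq. (9) as $y=\mathcal L_Ty+\eta$. Let $E_T$ be the vector with entries $T^{-1/2}$ in the rate components and zero elsewhere. Then

$$
\mathbb E\,Y(f_1)^2=\big|(\mathbf 1-\mathcal L_T^{\mathrm T})^{-1}E_T\big|^2 .
$$

*Uniform invertibility.* We first show that stability implies $\sup_T\|(\mathbf 1-\mathcal L_T)^{-1}\|<\infty$.

Consider convolution with $R_k\Lambda$ on times $t\ge1$. Let $\mathcal L_{00},\mathcal L_{01},\mathcal L_{10},\mathcal L_{11}$ be its blocks, where $0$ labels the rate and $1$ the autocorrelations. Let $\Pi$ retain the lags $\ell<t$ at time $t$. Since $\|\mathcal L_{11}\|\le\rho$, the operator $\mathbf 1-\mathcal L_\infty$ is invertible if its Schur complement

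$$
\mathcal S=\mathbf 1-\mathcal L_{00}-\sum_{n\ge0}\mathcal L_{01}\Pi(\mathcal L_{11}\Pi)^n\mathcal L_{10}
$$

is invertible.

Without the factors $\Pi$, this is the causal convolution with symbol $1-\tilde\lambda(z)$. That operator has a bounded inverse, because $1/(1-\tilde\lambda(z))$ is bounded and analytic on the disc.

The difference between the two operators is compact. Indeed, truncating the sums over $n$ and $k$ changes it by an arbitrarily small amount in norm. What remains is a band matrix whose entries vanish as $t\to\infty$, because the projections onto lags $\ell<t$ tend strongly to the identity.

Thus $\mathcal S$ is Fredholm with index zero. It is lower triangular with unit diagonal, hence injective, and therefore invertible. By causality, $(\mathbf 1-\mathcal L_T)^{-1}$ is the compression of $(\mathbf 1-\mathcal L_\infty)^{-1}$ to times up to $T$. This proves the uniform bound.

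*Identification of the limit.* Set $w_T(t)=T^{-1/2}w$ for $1\le t\le T$, with the lags $\ell\ge t$ deleted. The deleted part has squared norm $T^{-1}\sum_{t\le T}\sum_{\ell\ge t}w_\ell^2\to0$. Fading memory and $(\mathbf 1-R\Lambda)^{\mathrm T}w=(1,0)$ then give

$$
\big|(\mathbf 1-\mathcal L_T^{\mathrm T})w_T-E_T\big|\to0 .
$$

The uniform bound yields $\mathbb E\,Y(f_1)^2\to\lim|w_T|^2=|w|^2$. ∎

### C. Construction of neurons with prescribed corrections

We prove Theorem 2(b). Two operations preserve properties 1–3. Choosing a neuron at random, independently of the input, averages the matrices $R_k$. Delaying the output by $\tau$ steps multiplies $R(z)$ by $z^\tau$.

*Target response.* Let $\theta=(\alpha,\tilde\alpha,\zeta)$ satisfy the hypotheses, which imply $\zeta>0$. We first construct a $2\times3$ contraction that obeys Eq. (12). This is an elementary completion problem of the type studied by Parrott [20].

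Put $\omega=(1,\sqrt\zeta)^{\mathrm T}$, and let $A$ be the matrix with rows $\alpha^{\mathrm T}$ and $(\tilde\alpha-\alpha)^{\mathrm T}/\sqrt\zeta$. Then $A^{\mathrm T}\omega=\tilde\alpha$. The first inequality in Eq. (14) gives $\|A\|<1$, so $H=\mathbf 1-AA^{\mathrm T}$ is positive definite. The second gives

$$
\omega^{\mathrm T}H\omega=1+\zeta-|\tilde\alpha|^2>\zeta/\rho^2 .
$$

Define

$$
d=\frac{\sqrt\zeta}\rho\,\frac{H\omega}{\omega^{\mathrm T}H\omega},\qquad R^\circ(\theta)=(A\;\;d).
$$

The Cauchy–Schwarz inequality for the form $H$ gives $dd^{\mathrm T}\preceq H$. Hence

$$
\|R^\circ\|\le1,\qquad R^{\circ\mathrm T}\omega=\big(\tilde\alpha,\ \sqrt\zeta/\rho\big),\tag{C1}
$$

and $R^\circ$ depends continuously on $\theta$.

*Block neuron.* Divide time into blocks of length $K$. For a block of white input, let $U_j=K^{-1/2}\sum_tu_j(t)$, summed over the $t$ for which $u_j(t)$ involves only that block. The $U_j$ are orthogonal and have norm at most one. Let $U$ consist of the first three. For a block of independent spikes, define $V\in\mathbb R^2$ in the same way from $x_t$ and $x_tx_{t-1}$.

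By the central limit theorem for one-dependent sequences, $U$ and $V$ converge to standard Gaussian vectors as $K\to\infty$. Their second moments also converge. Weak convergence together with convergence of second moments is equivalent to convergence in the quadratic Wasserstein distance [21, Theorem 6.9]. We can therefore couple the input block with a standard Gaussian $\hat U$, and the spike block with a standard Gaussian $\hat V$, such that

$$
\mathbb E|U-\hat U|^2+\mathbb E|V-\hat V|^2\to0 .
$$

The neuron performs three steps, independently for each block.

1. Given an input block, it draws $\hat U$ from the first coupling.
2. It sets $\hat V=R^\circ\hat U+(\mathbf 1-R^\circ R^{\circ\mathrm T})^{1/2}\gamma$, with a fresh standard Gaussian $\gamma$.
3. Given $\hat V$, it draws a spike block from the second coupling and emits it during the next block.

Under white input, $\hat V$ is exactly standard Gaussian, so the spikes are exactly independent with mean $\nu$. The rule is causal, and a uniformly random offset of the blocks makes it stationary.

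Moreover, $R_k=0$ for $k\ge2K$. For such $k$, the factor of $v(t)$ that lies in the block of $t$ is centered and independent of everything else in $v(t)u(t-k)^{\mathrm T}$. We have thus defined a Bernoulli neuron.

We now compute the first two rows of $R$. Averaging over the offset gives

$$
R_{ij}=\frac1K\sum_{t\in\text{block}}\ \sum_{t'\in\mathbb Z}\mathbb E\big[v_i(t)u_j(t')\big],
$$

with the offset fixed on the right-hand side.

If $v_i(t)$ lies within the block, it correlates only with inputs inside the preceding block. These terms sum to $\mathbb E[V_iU_j]$. The difference $V-R^\circ U$ is a centered term independent of the input, plus an error that vanishes in mean square. By Bessel's inequality, these terms converge in row norm to $(R^\circ\;\;0)$.

The only other term comes from the product $x_tx_{t-1}$ that straddles the block boundary. Its correlation with $u_j(t')$ vanishes unless $t'$ lies in the block preceding that of $t$. The sums of $u_j(t')$ over these $t'$ are orthogonal in $j$ and have norm $\sqrt K$. This term therefore has row norm at most $K^{-1/2}$.

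Hence the first two rows of $R$ converge in norm to $(R^\circ\;\;0)$ as $K\to\infty$.

*Exact parameters.* Let $\theta_0$ be the desired triple, and let $\mathcal B\subset\mathbb R^5$ be a closed ball around it on which all hypotheses hold. Fix $\delta>0$. Construct block neurons for the points of a fine finite net in $\mathcal B$, and mix them with the weights of a continuous partition of unity subordinate to small neighborhoods of these points.

This gives a family of Bernoulli neurons whose matrix $R$ is norm continuous in $\theta\in\mathcal B$. Its first two rows are within $\delta$ of $(R^\circ(\theta)\;\;0)$. The constants below do not depend on $\delta$ or $\theta$.

For $p^\circ=\sqrt\zeta\,e_1$, Eq. (C1) gives

$$
R^{\mathrm T}(1,p^\circ)=(\tilde\alpha,\ p^\circ/\rho)+O(\delta).
$$

Since $\|(\mathbf 1-\rho G^{\mathrm T})^{-1}\|\le(1-\rho)^{-1}$, it follows that $p=p^\circ+O(\delta)$. The actual parameters $\Theta(\theta)$ of the neuron are therefore continuous in $\theta$ and equal to $\theta+O(\delta)$.

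For small $\delta$, the map $\theta\mapsto\theta_0+\theta-\Theta(\theta)$ sends $\mathcal B$ into itself. Brouwer's theorem provides a fixed point, and there $\Theta(\theta)=\theta_0$.

*Stability.* It remains to make this network stable without changing $R(1)$. Up to an error $O(\delta)$, the operator $L=R\Lambda$ is block lower triangular. Its lower diagonal block has norm at most $\rho$, its off-diagonal block has norm at most $\|\Lambda\|$, and its upper block is $L^\circ=(Am\;\;\rho d)$. At the fixed point $\theta=(\alpha,\tilde\alpha,\zeta)$, Eq. (C1) gives

$$
\begin{aligned}
\operatorname{tr}(\mathbf 1-L^\circ)&=(1-m\cdot\alpha)+(1-\rho d_2)>0,\\
\det(\mathbf 1-L^\circ)&=(1-\rho d_2)(1-m\cdot\tilde\alpha)>0 .
\end{aligned}
$$

Both eigenvalues of $L^\circ$ thus have real part below one, uniformly on $\mathcal B$. The resolvent of the triangular operator is consequently bounded on $\operatorname{Re}s\ge1$, independently of $\delta$. For small $\delta$, the same holds for $L$. Hence $(\mathbf 1-L/s)^{-1}=\mathbf 1+L(s-L)^{-1}$ is bounded on this half-plane. We fix such a $\delta$.

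Now delay the output by a random time $\tau$ with $\Pr(\tau=n)=\epsilon(1-\epsilon)^n$ for $n\ge0$. This preserves fading memory and multiplies $R(z)$ by

$$
\phi(z)=\frac\epsilon{1-(1-\epsilon)z}.
$$

Since $\phi(1)=1$, the parameters remain $\theta_0$. On the closed disc,

$$
\operatorname{Re}\frac1{\phi(z)}\ge1,\qquad |(1-z)\phi(z)|\le2\epsilon .
$$

The undelayed $R(z)$ is a polynomial, so uniformly on the disc

$$
\mathbf 1-\phi(z)R(z)\Lambda=\mathbf 1-\phi(z)L+O(\epsilon).
$$

The operator $\mathbf 1-\phi(z)L$ has an inverse bounded uniformly in $z$ and $\epsilon$. For small $\epsilon$, the network is therefore stable. ∎
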